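\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\wf}{\widetilde f}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Exact feasibility and a priori objective bounds for the DC penalized factorized relaxation of UBPPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the rounding-free approach of Qian and Pan to the unconstrained binary polynomial program (UBPP), which follows a DC penalized factorized matrix program along increasing penalty factors. Their main theorem assumes termination, yields an approximately feasible point, and bounds its objective value by a sum over the computed iterates. We show that if each subproblem is solved by descent to a second-order stationary point, then the approach reaches an exactly binary point once the penalty factor passes a sharp threshold, and we bound the value of this point a priori. For a quadratic program whose optimum violates a fraction $\varepsilon$ of the total weight, the output violates a fraction $O(\varepsilon^{\gamma})$, where $\gamma\to3/7$ as the penalty schedule is refined. This holds from every starting point with a factor of four rows, for the original penalty on regular instances and for its degree-weighted form on all instances. The same exponent holds in every degree under the hypothesis that Qian and Pan place on the iterates. We also show that descent to local minimizers cannot guarantee a limiting exponent above $\pi/(\pi+4)<0.44$.

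\medskip\noindent
\textbf{Keywords} UBPP $\cdot$ DC exact penalty $\cdot$ Burer--Monteiro factorization $\cdot$ a priori bound

\noindent
\textbf{Mathematics Subject Classification} 90C27 $\cdot$ 90C22 $\cdot$ 90C26
\end{abstract}

\section{Introduction}\label{sec1}

We consider the unconstrained binary polynomial program
\begin{equation}\label{UBPP}
 \max_{x\in\{-1,1\}^N}\vartheta(x),
\end{equation}
where the polynomial $\vartheta$ has degree at most $2d$. The case $d=1$ is the unconstrained binary quadratic program (UBQP), which contains max-cut. With $\Omega:=\{X\in\mathbb S^p_+\mid{\rm diag}(X)=e\}$ and a suitable smooth function $f$, called a lift of $\vartheta$, problem \eqref{UBPP} is equivalent to
\begin{equation}\label{lifted}
 \upsilon^*:=\min\{f(X)\mid X\in\Omega,\ {\rm rank}(X)=1\}.
\end{equation}

Qian and Pan \cite{QP} (see also \cite{QPB}) combined the difference of convex (DC) exact penalty of \cite{BiPan} with the factorization of \cite{BM}. This gives the model
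\begin{equation}\label{model}
 \min_{V\in\mathcal S}\ \Phi_\rho(V):=\wf(V)+\rho P(V),\qquad
 \mathcal S:=\{V\in\mathbb R^{m\times p}\mid\|V_j\|=1,\ j=1,\ldots,p\},
\end{equation}
where $\wf(V)=f(V^\T V)$ and $P(V)=\|V\|_F^2-\|V\|^2$. They compute critical points $V^{l+1}$ of \eqref{model} for geometrically increasing factors $\rho_l$, each from the previous one. Their main result \cite[Theorem 2]{QP} assumes that the run stops with $P(V^{l_f})\le\epsilon$ and that $\wf(V^{l^*})\le\upsilon^*$ for some $l^*$. It states that the rank-one projection $x$ of the output satisfies $\|x\circ x-e\|\le\epsilon$ and, after rearrangement,
\begin{equation}\label{old}
 f(xx^\T)-\upsilon^*\le\rho_{l^*}p\Big(1-\frac1{r^*}\Big)
 +\sum_{j=l^*}^{l_f-1}(\rho_{j+1}-\rho_j)P(V^{j+1})-\rho_{l_f}P(V^{l_f})+\alpha_f\epsilon ,
\end{equation}
where $r^*={\rm rank}(V^{l^*})$ and $\alpha_f$ is a Lipschitz constant of $f$. Termination is established there under a condition on a leading eigenvector, for penalty factors growing like $p^2/\epsilon$ or faster. The sum in \eqref{old} is known only after the run, so \eqref{old} does not say whether the output will be any better than an arbitrary binary vector.

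For linear $f$ and $m=2$, model \eqref{model} is, up to a rotation, the energy of an oscillator Ising machine \cite{WR}. Erementchouk et al.\ \cite{ESM} observed that a large penalty makes every binary point stable, so a single large factor gives no guarantee. Recent work anneals such penalties for vector spins \cite{SWB} and classifies the equilibria of a mean-field limit \cite{VEBB}. Without the penalty, second-order stationary points have good objective values \cite{MMMO}, and in suitable synchronization problems they have rank one \cite{MB,MABB}, but in general they must be rounded. We know of no nontrivial worst-case bound for the binary point obtained by increasing the penalty.

We prove such a bound. The additional requirement is that the inner solver should not stop at a strict saddle, and some requirement of this kind is necessary (Remark \ref{rem1}). Theorem \ref{main} strengthens \cite[Theorem 2]{QP} in three ways.
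\begin{itemize}
\item For every $C^2$ lift, the iterate is exactly binary once $\rho_l$ exceeds an explicit threshold. For a UBQP this is half the maximum weighted degree, and it is sharp.
\item Every UBPP has a nonnegative concave polynomial lift, which is the usual linear one for a UBQP. For this lift and a small $\rho_0$, the hypothesis $\wf(V^{l^*})\le\upsilon^*$ with $\upsilon^*>0$ gives
\begin{equation}\label{new}
 f(xx^\T)\le2\sigma\,(\upsilon^*)^{\gamma}D^{1-\gamma}.
\end{equation}
Here $\sigma=\rho_{l+1}/\rho_l$, the scale $D$ is read off from the coefficients, and $\gamma\to3/7$ as $\sigma\downarrow1$. An arbitrary polynomial lift obeys a bound of the same type with limiting exponent $1/9$.
\item For a UBQP with $m\ge4$, the hypothesis on $V^{l^*}$ can be dropped at the cost of a constant factor.
\end{itemize}
Theorem \ref{lower} shows that the best limiting exponent for this class of methods lies between $3/7\approx0.429$ and $\pi/(\pi+4)\approx0.440$. Bound \eqref{new} is informative when $\upsilon^*/D$ is small. It concerns the rounding-free approach and does not improve on hyperplane rounding of the SDP \cite{GW}, which has exponent $1/2$ for UBQPs.

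The main step is the inequality $\rho P\le\frac43\wf$ at second-order stationary points. It is a discrete counterpart of the control of potential energy by Dirichlet energy for stable solutions of Allen--Cahn equations in Euclidean space; see \cite{CCS}. We prove it by averaging the Hessian over correlated tangent directions, a device used in \cite{MMMO,MB}. The resulting operator drives all columns by a common noise, as Brownian rounding does \cite{ABG}, but here it appears only in the analysis.

\section{Notation and preliminaries}\label{sec2}

Throughout, $m,p\ge2$, $V_j$ is the $j$th column of $V$, $\|\cdot\|$ is the Euclidean or spectral norm, and $e$ is the vector of ones. We allow weights $\mu_1,\ldots,\mu_p>0$, called masses, with sum $T$ and minimum $\mu_{\min}$. From now on
\[
 P(V):=T-\|V{\rm Diag}(\mu)^{1/2}\|^2=\min_{\|q\|=1}P_q(V),\qquad
 P_q(V):=\sum_j\mu_j\big(1-\langle q,V_j\rangle^2\big).
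\]
The choice $\mu=e$ is the penalty of \cite{QP}. A minimizing $q$, that is, a leading unit eigenvector of $V{\rm Diag}(\mu)V^\T$, is called an \emph{axis} of $V$. On $\mathcal S$ we have $0\le P\le T$, and $P(V)=0$ exactly when $V=qx^\T$ with $x\in\{-1,1\}^p$. Put $F_{\rho,q}:=\wf+\rho P_q$. Then $\Phi_\rho\le F_{\rho,q}$, with equality at $V$ if $q$ is an axis of $V$.

We regard $f$ as a $C^2$ function of the entries $(X_{ij})_{i<j}$ near the box $\mathbb B:=\{X\mid|X_{ij}|\le1\}$, and write $f_{ij}=f_{ji}$ for its partial derivatives. Define
\[
 b_j:=\max_{X\in\Omega}\sum_{i\ne j}|f_{ij}(X)|,\qquad
 \kappa_j:=\max_{X\in\Omega,\,Z}\nabla^2f(X)[Z,Z]\ge0,
\]
where $Z\in\mathbb B$ is supported on the pairs that contain $j$. Thus $\kappa_j=0$ for concave $f$. Fix $\rho^*>0$ with
\begin{equation}\label{threshold}
 \rho^*\mu_j\ge b_j+\kappa_j/2\qquad(j=1,\ldots,p).
\end{equation}
The objective bounds use one of two conditions, each with its own constant $c$.
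\begin{itemize}
\item[(C)] $f$ is concave and nonnegative on $\mathbb B$. In this case $c:=4/3$.
\item[(P)] $f=\sum_Jw_J(1-s_Jh_J)/2$ is a finite sum, where $w_J>0$, $s_J\in\{-1,1\}$ and $h_J$ is a product of off-diagonal entries, with repetitions allowed. In this case $c:=8$.
\end{itemize}
Every polynomial in $X$ has the form (P) on $\Omega$ after a constant is added.

Every UBPP also has a lift satisfying (C). Reduce $\vartheta$ to a multilinear polynomial, and multiply its odd monomials, if any, by one new binary variable. Up to a constant, \eqref{UBPP} becomes the minimization of $\sum_Jw_J(1-s_J\prod_{j\in J}x_j)/2$, where $w_J>0$ and $|J|=2k_J\le2d$. This is the weight of the violated conditions $\prod_{j\in J}x_j=s_J$, out of the total weight $W:=\sum_Jw_J$. Discard unused variables, split each $J$ into a set $\Pi_J$ of $k_J$ pairs, and let
\begin{equation}\label{lift}
 f(X)=\sum_Jw_J\Big[\frac12\Big(1-s_J\prod_{ij\in\Pi_J}X_{ij}\Big)+\frac{k_J-1}4\sum_{ij\in\Pi_J}(1-X_{ij}^2)\Big].
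\end{equation}
This function has the right values at binary points and is nonnegative on $\mathbb B$. The Hessian of each bracket has diagonal entries $-(k_J-1)/2$ and other entries of modulus at most $1/2$, so (C) holds by diagonal dominance. Moreover, $b_j\le\frac12\sum_{J\ni j}k_Jw_J$. Taking these upper bounds as masses gives $\rho^*=1$ and $T\le d^2W$.

For a UBQP we always use \eqref{lift}, which becomes the linear function
\begin{equation}\label{UBQP}
 f(X)=\sum_{i<j}w_{ij}\frac{1-s_{ij}X_{ij}}2
\end{equation}
on a graph with edge weights $w_{ij}$ and signs $s_{ij}$. Here $b_j=\deg_j/2$, where $\deg_j:=\sum_iw_{ij}$.

A matrix $\xi$ is tangent at $V\in\mathcal S$ if $\xi_j\perp V_j$ for all $j$. Let $V^\xi(t)$ be the curve in $\mathcal S$ whose $j$th column leaves $V_j$ with velocity $\xi_j$ and follows a great circle at constant speed.

\begin{definition}\label{def}
Let $\delta\ge0$. A point $V\in\mathcal S$ is \emph{$\delta$-stable} for $\rho$ if it has an axis $q$ such that, for every tangent $\xi$ with $\|\xi\|_F=1$, the function $h_\xi(t):=F_{\rho,q}(V^\xi(t))$ satisfies $|h_\xi'(0)|\le\delta$ and $h_\xi''(0)\ge-\delta$. A $0$-stable point is called \emph{stable}.
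\end{definition}

\begin{lemma}\label{local}
Let $\rho>0$.
\begin{itemize}
\item[(i)] Every local minimizer of \eqref{model} is stable.
\item[(ii)] If $V$ is a local minimizer of $F_{\rho,q}$ on $\mathcal S$ and $P_q(V)<T/2$, then $q$ is an axis of $V$ and $V$ is a local minimizer of \eqref{model}.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For any axis $q$, the point also locally minimizes the majorant $F_{\rho,q}$.

(ii) Since $F_{\rho,Oq}(OV)=F_{\rho,q}(V)$ for every rotation $O$, the pair $(V,q)$ is a joint local minimizer. Hence $q$ is an eigenvector of $V{\rm Diag}(\mu)V^\T$. Its eigenvalue exceeds half the trace, so it is the largest one and is simple. Every $V'$ near $V$ therefore has an axis $q'$ near $q$, and $\Phi_\rho(V')=F_{\rho,q'}(V')\ge\Phi_\rho(V)$.
\end{proof}

\section{Stable points of the penalized model}\label{sec3}

Given $V\in\mathcal S$ and a unit vector $q$, write $V_j=\cos\theta_j\,q+\sin\theta_j\,u_j$ with $\theta_j\in[0,\pi]$ and a unit vector $u_j\perp q$. With $z_{ij}:=\langle u_i,u_j\rangle$ and $X=V^\T V$,
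\begin{equation}\label{polar}
 X_{ij}=\cos\theta_i\cos\theta_j+z_{ij}\sin\theta_i\sin\theta_j,\qquad P_q(V)=\sum_j\mu_j\sin^2\theta_j.
\end{equation}
We keep the $u_j$ fixed and view these quantities as functions of $\theta\in\mathbb R^p$. Lines in $\theta$ are curves $V^\xi(t)$ of the same speed. Hence a $\delta$-stable point with axis $q$ satisfies
\begin{equation}\label{stab}
 \|\nabla_\theta F_{\rho,q}\|\le\delta,\qquad\nabla^2_\theta F_{\rho,q}\succeq-\delta I.
\end{equation}

We first treat large penalty factors. The one-column test in the proof of part (ii) is the classical stability argument of Stoner and Wohlfarth \cite{SW}.

\begin{proposition}\label{exact}
Let $V\in\mathcal S$.
\begin{itemize}
\item[(i)] Suppose that $\rho\mu_j\ge b_j$ for all $j$, that $\|q\|=1$ and $x\in\{-1,1\}^p$, and that each angle $\omega_j$ between $V_j$ and $x_jq$ is at most $\pi/4$. Then $f(xx^\T)\le F_{\rho,q}(V)$.
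\item[(ii)] Suppose that $V$ is $\delta$-stable for $\rho$ with axis $q$, and $\tau:=\mu_{\min}(\rho-\rho^*)>2\delta$. Then $x:={\rm sign}(V^\T q)$ is binary, $f(xx^\T)\le\Phi_\rho(V)$, and $\|V_j-x_jq\|\le\delta/\tau$ for all $j$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The angle between $x_iV_i$ and $x_jV_j$ is at most $\omega_i+\omega_j\le\pi/2$. Thus
\[
 |X_{ij}-x_ix_j|\le1-\cos(\omega_i+\omega_j)\cos(\omega_i-\omega_j)=\sin^2\omega_i+\sin^2\omega_j.
\]
The mean value theorem in $\Omega$ gives $f(xx^\T)-f(X)\le\sum_jb_j\sin^2\omega_j\le\rho P_q(V)$.

(ii) Fix $j$ and let $\dot V_j:=\partial V_j/\partial\theta_j$. Put $G:=\sum_{i\ne j}f_{ij}(X)V_i$, $A:=\langle G,\dot V_j\rangle$ and $B:=\langle G,V_j\rangle$. Then $A^2+B^2\le b_j^2$, and \eqref{stab} gives
\begin{equation}\label{column}
 |A+\rho\mu_j\sin2\theta_j|\le\delta,\qquad -B+\kappa_j+2\rho\mu_j\cos2\theta_j\ge-\delta.
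\end{equation}
If $\cos2\theta_j\le0$, then
\[
 \rho\mu_j\le\sqrt{(|A|+\delta)^2+\tfrac14(|B|+\kappa_j+\delta)^2}\le b_j+\tfrac12\kappa_j+\tfrac32\delta,
\]
contrary to \eqref{threshold} and $\tau>2\delta$. Hence $x$ is binary, all $\omega_j<\pi/4$, and part (i) applies.

Now choose $j$ with $\omega_j$ largest. Each $x_iV_i$ makes an angle at most $2\omega_j<\pi/2$ with $x_jV_j$. Since $\dot V_j\perp V_j$, we get $|A|\le b_j\sin2\omega_j$. The first inequality of \eqref{column} then yields $\tau\sin2\omega_j\le\delta$. For every $i$, it follows that $\|V_i-x_iq\|\le\omega_j\le\sin2\omega_j\le\delta/\tau$.
\end{proof}

\begin{remark}\label{rem1}
{\bf(a)} The threshold is sharp. For $p=2$, $\mu=e$ and $f=(1-X_{12})/2$, one may take $\rho^*=1/2$. Since $P=1-|X_{12}|$, the function $\Phi_{1/2}$ is constant for $-1<X_{12}<0$, so it has local minimizers of rank two.

\noindent{\bf(b)} First-order stationarity is not enough. For max-cut on $K_{4,2}$ with $\mu=e$, take $V=(q,q,-q,-q,u,-u)$ with $u\perp q$. Then $\nabla\wf(V)=0$, and $V$ is a critical point of \eqref{model} for every $\rho$, although $P(V)=2$.
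\end{remark}

To treat arbitrary $\rho$, we associate with functions $\phi,g$ on $[0,\pi]$ the operator
\[
 \A h:=\langle K,\nabla_\theta^2h\rangle-\sum_jg(\theta_j)\frac{\partial h}{\partial\theta_j},\qquad K_{ij}:=z_{ij}\phi(\theta_i)\phi(\theta_j).
\]
The matrix $K$ is a Gram matrix, so it is positive semidefinite. The following lemma is proved in Appendix A.

\begin{lemma}\label{test}
There are two pairs $(\phi,g)$, both satisfying $\phi^2\le1/2$, $|g|\le\pi/3$ and $\A(\sin^2\theta_j)\le-\sin^2\theta_j$, with the following properties at every $V\in\mathcal S$.
\begin{itemize}
\item[(i)] For the first pair, $s\,\A X_{ij}\le\frac43(1+sX_{ij})$ for all $i\ne j$ and $s\in\{-1,1\}$.
\item[(ii)] For the second pair, $|\A h|\le8(1-|h|)$ for every product $h$ of off-diagonal entries of $X$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{key}
Suppose that (C) or (P) holds. If $V$ is $\delta$-stable for $\rho>0$, then
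\[
 \rho P(V)\le c\,\big(\wf(V)+p\delta\big).
\]
\end{proposition}
\begin{proof}
For either pair, \eqref{stab} and $p\ge2$ give
\[
 -\tfrac43p\delta\le-\delta\big(\tfrac p2+\tfrac\pi3\sqrt p\big)\le\A F_{\rho,q}\le\A\wf-\rho P(V).
\]
It remains to show that $\A\wf\le c\wf$. Under (P), this follows term by term from Lemma \ref{test} (ii).

Under (C), use the first pair. In the chain rule for $\A\wf$, the term containing $\nabla^2f$ is nonpositive, because $K\succeq0$ and $\nabla^2f\preceq0$. Therefore
\[
 \A\wf\le\sum_{i<j}f_{ij}(X)\,\A X_{ij}\le\frac43\sum_{i<j}\big(|f_{ij}(X)|+f_{ij}(X)X_{ij}\big).
\]
Define $Z\in\mathbb B$ by $Z_{ij}=-{\rm sign}f_{ij}(X)$. The last sum equals $\sum_{i<j}f_{ij}(X)(X_{ij}-Z_{ij})$. By concavity it is at most $f(X)-f(Z)\le f(X)$.
\end{proof}

For small $\rho$ we use a variant of the computation in \cite{MB,MABB}.

\begin{proposition}\label{start}
Let $f$ be given by \eqref{UBQP} and let $m\ge4$. If $V$ is $\delta$-stable for $\rho$, then
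$\wf(V)\le\frac{m-1}{m-3}(\upsilon^*+\rho T+p\delta/2)$.
\end{proposition}
\begin{proof}
Let $x^*$ be an optimal binary vector and $e_1,\ldots,e_m$ the standard basis. Put $\xi^k_j:=x_j^*(I-V_jV_j^\T)e_k$. Then
\[
 \sum_k\|\xi_j^k\|^2=m-1,\qquad\sum_k\langle\xi_i^k,\xi_j^k\rangle=x_i^*x_j^*(m-2+X_{ij}^2).
\]
Along $V^\xi(t)$, the second derivative of $X_{ij}$ at $0$ is $2\langle\xi_i,\xi_j\rangle-(\|\xi_i\|^2+\|\xi_j\|^2)X_{ij}$. That of $1-\langle q,V_j\rangle^2$ is at most $2\|\xi_j\|^2$. Summing the second-order condition over $k$ gives
\[
 -(m-1)p\delta\le2(m-1)\big(\upsilon^*-\wf(V)+\rho T\big)+\sum_{i<j}w_{ij}s_{ij}x_i^*x_j^*(1-X_{ij}^2).
\]
The last sum is at most $4\wf(V)$, since $1-X_{ij}^2\le2(1-s_{ij}X_{ij})$. The result follows.
\end{proof}

\section{Guarantees for the relaxation approach based on model \eqref{model}}\label{sec4}

The following scheme is the outer loop of \cite{QP}, with stable points in place of critical points.

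\begin{quote}
{\bf Algorithm 1} (DC relaxation approach through stable points).
Choose $\delta\ge0$, $\overline\rho\ge\rho^*+2\delta/\mu_{\min}$, $\rho_0\in(0,\overline\rho]$, $\sigma>1$ and $V^0\in\mathcal S$. For $l=0,1,\ldots$:
\begin{enumerate}
\item Find a point $V^{l+1}$ that is $\delta$-stable for $\rho_l$ and satisfies $\Phi_{\rho_l}(V^{l+1})\le\Phi_{\rho_l}(V^l)$.
\item If $P(V^{l+1})=0$ or $\rho_l>\overline\rho$, stop. Otherwise set $\rho_{l+1}=\sigma\rho_l$.
\end{enumerate}
\end{quote}

Write $L$ for the last index and put $D:=\overline\rho\,T$. Then $L\le1+\log_\sigma(\overline\rho/\rho_0)$ and $\rho_LT\le\sigma D$.

By Lemma \ref{local} (i), descent to a local minimizer realizes Step 1 with $\delta=0$. For $\delta>0$, it suffices to add a negative curvature step to the majorization-minimization (MM) step of \cite{QP}, taken without extrapolation. Let $f$ be $C^3$. Choose $\Lambda$ larger than twice the Lipschitz constant of $\nabla\wf$ on ${\rm conv}\,\mathcal S$. Let it also exceed $\|\nabla F_{\rho,q}(V)\|_F$ and $|h_\xi'''(t)|$ for all $\rho\le\sigma\overline\rho$, $V\in\mathcal S$, $t\in\mathbb R$, and unit $q$ and $\xi$.

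\begin{quote}
{\bf Algorithm A} (MM method with curvature steps).
Set $\rho=\rho_l$ and $V=V^l$, and repeat the following.
\begin{enumerate}
\item Compute an axis $q$ of $V$ and $G=\nabla F_{\rho,q}(V)$.
\item If the tangent component of $G$ has norm greater than $\delta$, replace each $V_j$ by $(\Lambda V_j-G_j)/\|\Lambda V_j-G_j\|$.
\item Otherwise, if a unit tangent $\xi$ has $h_\xi''(0)<-\delta$, choose its sign so that $h_\xi'(0)\le0$ and replace $V$ by $V^\xi(2\delta/\Lambda)$. If there is no such $\xi$, return $V^{l+1}=V$.
\end{enumerate}
\end{quote}

The step count follows the standard argument for second-order methods on manifolds \cite{BAC}.

\begin{theorem}\label{finite}
Let $f$ be $C^3$ and $\delta>0$. Algorithm A realizes Step 1 of Algorithm 1, and its total number of updates over all stages is at most
\[
 \Big(\wf(V^0)-\min_\Omega f+\sigma D\Big)\max\Big\{\frac{16\Lambda}{\delta^2},\frac{3\Lambda^2}{2\delta^3}\Big\}.
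\]
\end{theorem}
\begin{proof}
The point $U$ produced by Step 2 minimizes $\langle G,U-V\rangle+\frac\Lambda2\|U-V\|_F^2$ on $\mathcal S$. As $P_q$ is concave, the descent lemma gives $F_{\rho,q}(U)\le F_{\rho,q}(V)-\frac\Lambda4\|U-V\|_F^2$. Projection onto the tangent space shows that $\|U-V\|_F\ge\delta/(2\Lambda)$. So the decrease is at least $\delta^2/(16\Lambda)$.

In Step 3, Taylor's formula gives a decrease of at least $\delta t^2/2-\Lambda t^3/6=2\delta^3/(3\Lambda^2)$, where $t=2\delta/\Lambda$. In both cases $\Phi_\rho$ decreases at least as much as $F_{\rho,q}$. The returned point is $\delta$-stable by construction. Since $P\le T$, the decreases over all stages add up to at most $\wf(V^0)+\rho_LT-\min_\Omega f$.
\end{proof}

We now state the main result. For $c>0$, define
\[
 \gamma(c):=1-\log_\sigma\frac{1+c\sigma}{1+c}\in(0,1).
\]
This function is continuous and decreasing in $c$, and it tends to $1/(1+c)$ as $\sigma\downarrow1$.

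\begin{theorem}\label{main}
Consider any run of Algorithm 1 with $1<\sigma\le4/3$. Let $q$ be the axis of $V^{L+1}$ from Definition \ref{def}, and put $x:={\rm sign}((V^{L+1})^\T q)$.
\begin{itemize}
\item[(i)] The vector $x$ is binary. If $\delta=0$, then $V^{L+1}=qx^\T$. If $\delta>0$, then
$\|V_j^{L+1}-x_jq\|\le\delta/(\mu_{\min}(\overline\rho-\rho^*))$ for all $j$.
\item[(ii)] Suppose that (C) or (P) holds. With $\gamma=\gamma(c)$ and
$\varepsilon:=\max\{\min_{0\le l\le L+1}\wf(V^l)+p\delta,\ \rho_0T\}$,
\[
 f(xx^\T)\le2\sigma\max\{\varepsilon,\ \varepsilon^\gamma D^{1-\gamma}\}.
\]
\item[(iii)] Let $f$ be given by \eqref{UBQP} and let $m\ge4$. With $\gamma=\gamma(4/3)$, for every starting point,
\[
 f(xx^\T)\le2\sigma\Big[\frac{m-1}{m-3}\big(\upsilon^*+\rho_0T+2p\delta\big)\Big]^\gamma D^{1-\gamma}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) This is clear if $P(V^{L+1})=0$. Otherwise $\rho_L>\overline\rho$, and Proposition \ref{exact} (ii) applies. In both cases we also have $f(xx^\T)\le\Phi_{\rho_L}(V^{L+1})$.

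(ii) Put $\varphi_l:=\Phi_{\rho_l}(V^{l+1})+p\delta$ and $\nu:=c/(1+c)$. It suffices to bound $\varphi_L$. Proposition \ref{key} gives
\begin{equation}\label{share}
 \rho_lP(V^{l+1})\le\nu\varphi_l,\qquad\varphi_l\le(1+c)\big(\wf(V^{l+1})+p\delta\big).
\end{equation}
By the descent condition, for $l<L$,
\begin{equation}\label{growth}
 \varphi_{l+1}\le\varphi_l+(\rho_{l+1}-\rho_l)P(V^{l+1})\le\big(1+\nu(\sigma-1)\big)\varphi_l=\sigma^{1-\gamma}\varphi_l.
\end{equation}
Let $l^*$ minimize $\wf(V^l)$, and put $l_0:=\max\{l^*-1,0\}$. Since $P\le T$, we have $\varphi_{l_0}\le\varepsilon+\rho_{l_0}T$; for $l^*=0$ this uses the descent condition. The first inequality of \eqref{growth} then gives $\varphi_l\le\varepsilon+\rho_lT$ for $l_0\le l\le L$. If $\rho_LT<\varepsilon$, we get $\varphi_L\le2\varepsilon$ and are done.

Otherwise, let $k\ge l_0$ be the first index with $\tau:=\rho_kT/\varepsilon\ge1$. We claim that
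\[
 \varphi_k\le\varepsilon\big(1+\min\{\tau,c\}\big).
\]
The bound $\varepsilon(1+\tau)$ was just proved. If $k=l^*-1$, the bound $\varepsilon(1+c)$ follows from \eqref{share}. In the remaining cases either $k=0$ or $\rho_{k-1}T<\varepsilon$, so $\tau\le\sigma\le c$. This proves the claim.

For $c=4/3$ and $c=8$, the inequality $1+t\le2t^\nu$ holds at $t=1$ and at $t=c$, hence on $[1,c]$ by concavity. Also $\nu\le1-\gamma$, because $\sigma^\nu\le1+\nu(\sigma-1)$. Thus $\varphi_k\le2\varepsilon\tau^{1-\gamma}$. Iterating \eqref{growth} gives
\[
 \varphi_L\le2\varepsilon^\gamma(\rho_LT)^{1-\gamma}\le2\sigma\varepsilon^\gamma D^{1-\gamma}.
\]

(iii) By Proposition \ref{start} applied to $V^1$, the number $\varepsilon$ is at most the quantity in square brackets. If $\varepsilon\le D$, apply part (ii). If $\varepsilon>D$, use $f(xx^\T)\le W=\sum_jb_j\le D$.
\end{proof}

\begin{remark}
{\bf(a)} Let $\delta=0$ and $\overline\rho=\rho^*$. For a UBQP, one may take $D=\frac p2\max_j\deg_j$ with the original penalty, and $D=W$ with $\mu_j=\deg_j/2$. For the lift \eqref{lift} with the masses of Section \ref{sec2}, $W\le D\le d^2W$. Part (ii) gives \eqref{new} when $\wf(V^{l^*})\le\upsilon^*$ and $\rho_0T\le\upsilon^*\le D$.

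\noindent{\bf(b)} The experiments in \cite{QP} use $\sigma=1.005$, for which $\gamma(4/3)>0.427$. In general $\gamma(4/3)\ge\frac37-\frac18\ln\sigma$, because $\ln(1-\nu+\nu\exp t)$ has second derivative at most $1/4$. So if $\ln\sigma\cdot\ln(\overline\rho/\rho_0)\le1$, the exponent may be replaced by exactly $3/7$ at the cost of a factor $\exp(1/8)$.

\noindent{\bf(c)} For $\mu=e$ and $\delta=0$, summing the first inequality of \eqref{growth} recovers \eqref{old} with $\epsilon=0$.

\noindent{\bf(d)} For cubic $\vartheta$ and any fixed $\eta\in(0,1/4)$, it is NP-hard to distinguish $\upsilon^*\le\eta W$ from $\upsilon^*\ge(\frac12-\eta)W$ \cite{Hastad}. Hence no polynomial-time method satisfies an analogue of part (iii) in higher degree, unless P${}={}$NP.
\end{remark}

\section{Worst-case instances}\label{sec5}

This section shows that the constant $4/3$ cannot be replaced by a number below $4/\pi$, either in Proposition \ref{key} or in the exponent of Theorem \ref{main}. Fix a unit vector $q\in\mathbb R^m$.

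\begin{lemma}\label{path}
For each $c_0\in(0,4/\pi)$ there is a path, with all signs $s_{ij}=1$ and positive rational masses, for which $F_{1,q}$ has a local minimizer $V$ on $\mathcal S$ with $P_q(V)>c_0\wf(V)>0$.
\end{lemma}
\begin{proof}
Take vertices $0,\ldots,k$ with $k\ge2$, an angle $\alpha\in(0,\pi/4)$, and $\Delta:=(\pi-2\alpha)/k$. Give each edge the weight $w:=2\sin2\alpha/\sin\Delta$. At first give the endpoints mass $1$ and the other vertices mass $0$. When all $u_j$ coincide, $F_{1,q}$ equals
\[
 \frac w2\sum_{j=0}^{k-1}\big(1-\cos(\theta_{j+1}-\theta_j)\big)+\sin^2\theta_0+\sin^2\theta_k.
\]
The point $\theta_j=\alpha+j\Delta$ is critical. Its Hessian form
$\frac w2\cos\Delta\sum_j(a_{j+1}-a_j)^2+2\cos2\alpha\,(a_0^2+a_k^2)$ is positive definite. At this point
\[
 \frac{P_q}{\wf}=\frac{\tan\alpha}{k\tan(\Delta/2)}\longrightarrow\frac4\pi\qquad(k\to\infty,\ \alpha\uparrow\pi/4).
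\]
Fix $k$ and $\alpha$ with ratio above $c_0$. By the implicit function theorem, the local minimizer and this inequality persist for small positive rational interior masses. Finally, $X_{ij}\le\cos(\theta_i-\theta_j)$ by \eqref{polar}, so letting the $u_j$ differ cannot decrease $F_{1,q}$.
\end{proof}

\begin{theorem}\label{lower}
Fix $m\ge2$, $\sigma>1$, $\gamma'\in(\gamma(4/\pi),1)$ and $C>0$. There is a UBQP with equal weighted degrees and $\upsilon^*>0$ that has the following property. For $\mu=e$, $\delta=0$, every $V^0$ and every $\rho_0\in\{1,\sigma^{-1},\sigma^{-2},\ldots\}$, Algorithm 1 admits a run in which each $V^{l+1}$ is a local minimizer of $\Phi_{\rho_l}$ and
\[
 f(xx^\T)>C\,(\upsilon^*)^{\gamma'}W^{1-\gamma'}.
\]
\end{theorem}
\begin{proof}
{\bf Step 1: the components.} Take a path from Lemma \ref{path} whose local minimizer has $\wf=E$ and $P_q=c'E$ with $\gamma(c')<\gamma'$. Choose a rational $\lambda$ with $\sigma^{-\gamma'}<\lambda<\sigma^{-\gamma(c')}$. Then
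\begin{equation}\label{lambda}
 \lambda<1,\qquad\lambda\sigma(1+c')<1+c'\sigma.
\end{equation}

Next take a triangle with unit masses, signs $-1$ and edge weights $w$, and let $\psi(\rho):=\min F_{\rho,q}=\min\Phi_\rho$ for it. Its binary optimum is $w$. Three vectors at angles $2\pi/3$ show that $\psi(0)\le3w/4$. The function $\psi$ is continuous and nondecreasing, and it equals $w$ for large $\rho$ by Proposition \ref{exact}. The least $\rho^\dagger$ with $\psi(\rho^\dagger)=w$ is positive and proportional to $w$. Choose $w$ so that $1<\rho^\dagger<\sigma$. For $\rho\le1$, every minimizer then has $P_q>0$. Fix a minimizer $U$ for $\rho=1$. Since $F_{\sigma,q}(U)>F_{\rho^\dagger,q}(U)\ge w$, there is a rational $a>0$ with
\begin{equation}\label{seed}
 F_{\sigma,q}(U)\ge w+a\lambda\sigma(1+c')E.
\end{equation}

For a large integer $n$, form the disjoint union of:
\begin{itemize}
\item the triangle;
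\item copies $G_1,\ldots,G_n$ of the path, with the masses of $G_k$ multiplied by $a\lambda^k$ and its edge weights by $a(\lambda\sigma)^k$;
\item one edge of sign $1$ and weight $aE(\lambda\sigma)^n$, whose endpoints have mass $a\lceil E\rceil\lambda^n$;
\item an isolated vertex whose mass is twice that of all the other vertices together.
\end{itemize}
As $n\to\infty$, the total mass is $T=O(1)$, and $\overline d:=\max_j\deg_j/\mu_j=O(\sigma^n)$.

{\bf Step 2: the run.} All columns not mentioned below are set to $q$. For $\rho\le1$, put the triangle at a global minimizer, using $U$ when $\rho=1$. For $\rho\ge\sigma$, put it at a binary optimum along $q$. For $\rho=\sigma^k$ with $1\le k\le n$, also put $G_k$ at the point from Lemma \ref{path}. For $\rho=\sigma^{n+1}$, put the ends of the single edge at $q$ and $-q$.

Each of these points is a local minimizer of $F_{\rho,q}$, because it is one on every component. For the single edge at the last stage, this is Proposition \ref{exact} (i). For $\rho\le1$ the points are global minimizers, so they satisfy the descent condition for $F_{\rho,q}$.

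The point chosen at $\rho=\sigma^k$, $1\le k\le n$, has value $w+a(\lambda\sigma)^k(1+c')E$. At the next penalty factor its value is $w+a(\lambda\sigma)^k(1+c'\sigma)E$. The last point has value $w+aE(\lambda\sigma)^n$. By \eqref{lambda} and \eqref{seed}, the descent condition holds at every stage. All the points have $P_q\le T/3$, and only the last has $P_q=0$.

{\bf Step 3: unit masses and equal degrees.} Choose an integer $R$ such that every $R\mu_j$ is an integer at least $2$. Replace vertex $j$ by $R\mu_j$ copies of unit mass. Replace each edge $ij$ by all edges between the copies of $i$ and $j$, with the same sign and weight $w_{ij}/(R\mu_i\mu_j)$. A copy of $j$ now has degree $\deg_j/\mu_j$. Raise it to $\overline d$ by adding edges of sign $1$ and equal weight among the copies of $j$.

Select one copy of each vertex independently and uniformly. The new $F_{\rho,q}$ is at least $R$ times the expected value of the old one on the selected columns, with equality when the copies of each vertex agree. So the points of Step 2, with their columns repeated, remain local minimizers, and global ones for $\rho\le1$. Their values are multiplied by $R$.

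By Lemma \ref{local} (ii), these points have axis $q$ and are local minimizers of $\Phi_\rho$. By Proposition \ref{exact} (ii), the factors before the last are at most $\rho^*$. They therefore form a run of Algorithm 1. The averaging inequality also gives $\upsilon^*=Rw$. Finally, $W=RT\overline d/2=O(R\sigma^n)$ and $f(xx^\T)\ge RaE(\lambda\sigma)^n$. Hence $f(xx^\T)/((\upsilon^*)^{\gamma'}W^{1-\gamma'})$ is at least a positive constant times $(\lambda\sigma^{\gamma'})^n$, which tends to infinity.
\end{proof}

Theorem \ref{lower} limits what follows from descent and local minimality. It does not assert that Algorithm A produces the run constructed in the proof.

\section{Conclusions}\label{sec6}

When its subproblems are solved by descent to stable points, the DC relaxation approach to \eqref{UBPP} ends at an exactly binary point once the penalty factor passes a sharp threshold. The value of this point obeys an a priori bound with limiting exponent $3/7$, and for UBQPs with $m\ge4$ this bound needs no hypothesis on the iterates. Inexact subproblem solutions can be found in an explicit number of steps and give the same bound up to the tolerance. The best exponent for this class of methods lies in $[3/7,\pi/(\pi+4)]$. Its exact value remains open, as does the question whether a particular inner solver attains $1/2$.

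\section*{Appendix A: The proof of Lemma \ref{test}}

Fix $i\ne j$. Write $\alpha=\theta_i$, $\beta=\theta_j$, $z=z_{ij}$ and $\chi=\cos\alpha\cos\beta+z\sin\alpha\sin\beta$, with partial derivatives $\chi_\alpha,\chi_\beta$. Then
\begin{equation}\label{Achi}
 \A\chi=-\big(\phi(\alpha)^2+\phi(\beta)^2\big)\chi
 +2z\phi(\alpha)\phi(\beta)(\sin\alpha\sin\beta+z\cos\alpha\cos\beta)
 -g(\alpha)\chi_\alpha-g(\beta)\chi_\beta.
\end{equation}
Both pairs below satisfy $\phi(\pi-\theta)=\phi(\theta)$ and $g(\pi-\theta)=-g(\theta)$. Hence the reflection $(\beta,z)\mapsto(\pi-\beta,-z)$ changes the signs of $\chi$ and $\A\chi$, and it preserves $\Gamma(\chi):=\langle\nabla_\theta\chi,K\nabla_\theta\chi\rangle$.

\medskip\noindent{\bf(i)} Put $y:=\cos^2\theta$ and $\phi(\theta):=\sqrt{(1-y^2)/2}$. This function is even, $\pi$-periodic and Lipschitz, with $\phi'^2=2y^3/(1+y)\in[0,1]$ off $\pi\mathbb Z$. Define
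\[
 g(\theta):=\int_\theta^{\pi/2}\Big(\frac23-\phi'(t)^2\Big)dt\quad(0<\theta<\pi),\qquad g(0):=0,
\]
and extend $g$ with period $\pi$. Then $g$ is odd and $|g|\le\pi/3$.

{\bf Step 1: scalar inequalities.} On $(0,\pi/2]$, let $H(\theta):=2g(\theta)-(1+2y)\sin\theta\cos\theta$. Differentiation gives
\[
 H'(\theta)=\frac{4y^3}{1+y}-\frac43-(8y^2-4y-1)=\frac{(1-2y)(6y^2+9y-1)}{3(1+y)}.
\]
So $H$ decreases on $(0,\pi/4)$, and on $(\pi/4,\pi/2)$ it first increases and then decreases. We have $H(\pi/2)=0$. From $\frac{y^3}{1+y}=1-y(1-y)-\frac1{1+y}$ we obtain
\[
 \int_{\pi/4}^{\pi/2}\frac{y^3}{1+y}\,d\theta=\frac{7\pi}{32}-\frac{\arctan\sqrt2}{\sqrt2},
\]
and therefore
\[
 H(\pi/4)=2\sqrt2\arctan\sqrt2-1-\frac{13\pi}{24}>2.7020-1-1.7017>0.
\]
Thus $H\ge0$. By symmetry, for all $\theta\in[0,\pi]$,
\[
 g(\theta)\sin2\theta\ge y(1-y)(1+2y)=\sin^2\theta+2\phi(\theta)^2\cos2\theta,
\]
which is $\A(\sin^2\theta)\le-\sin^2\theta$. On $(0,\pi)$ we also get $g\cot\theta\ge y/2+y^2$, so
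\begin{equation}\label{trans}
 2\phi(\theta)^2\cot^2\theta=y+y^2\le g(\theta)\cot\theta+\tfrac23.
\end{equation}
Finally, $g(0-)\le g(0)\le g(0+)$, so all jumps of $g$ are upward. For real $\alpha<\beta$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{onesided}
 g(\alpha)-g(\beta)\le\int_\alpha^\beta\Big(\frac23-\phi'^2\Big)dt\le\frac23(\beta-\alpha)-\frac{(\phi(\alpha)-\phi(\beta))^2}{\beta-\alpha}.
\end{equation}

By the reflection, it suffices to prove that $Q(z):=\A\chi+\frac43(1-\chi)\ge0$ for $z\in[-1,1]$.

{\bf Step 2: the cases $z=\pm1$.} Let $z=1$ and allow arbitrary real $\alpha,\beta$. By periodicity and symmetry, assume that $\Delta:=\beta-\alpha\in[0,\pi]$. If $\Delta=0$, then $Q(1)=0$. Otherwise put $a:=\phi(\alpha)-\phi(\beta)$. By \eqref{Achi} and \eqref{onesided},
\begin{align*}
 \A\chi&=-a^2\cos\Delta-\big(g(\alpha)-g(\beta)\big)\sin\Delta\\
 &\ge a^2\Big(\frac{\sin\Delta}\Delta-\cos\Delta\Big)-\frac23\Delta\sin\Delta\ge-\frac43(1-\cos\Delta).
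\end{align*}
Here we used $\Delta\cos\Delta\le\sin\Delta$ and $\Delta\sin\Delta\le2(1-\cos\Delta)$ on $[0,\pi]$. Hence $Q(1)\ge0$. Replacing $\beta$ by $-\beta$ gives $Q(-1)\ge0$.

{\bf Step 3: general $z$.} The function $Q$ is a polynomial of degree at most two, and the coefficient of $z^2$ is $2\phi(\alpha)\phi(\beta)\cos\alpha\cos\beta$. If this coefficient is nonpositive, then $Q$ is concave and Step 2 suffices. Otherwise $\alpha,\beta\in(0,\pi)$, $Q$ is convex, and
\[
 \frac{Q'(1)}{\sin\alpha\sin\beta}=-\big(\phi(\alpha)-\phi(\beta)\big)^2+4\phi(\alpha)\phi(\beta)\cot\alpha\cot\beta-g(\alpha)\cot\alpha-g(\beta)\cot\beta-\frac43.
\]
This is nonpositive by $4AB\le2A^2+2B^2$ and \eqref{trans}. Hence $Q(z)\ge Q(1)\ge0$ for $z\le1$.

\medskip\noindent{\bf(ii)} Take $\phi=\sin\theta/\sqrt2$ and $g=\sin\theta\cos\theta$. Then $\A(\sin^2\theta)=-\sin^2\theta$. Put $r=\sin\alpha$, $r'=\sin\beta$ and $\zeta:=rr'+z\cos\alpha\cos\beta\in[-1,1]$. Formula \eqref{Achi} becomes $\A\chi=\frac12(r^2+r'^2)\chi-zrr'(2-\zeta)$, and expansion gives
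\[
 1-\chi^2+\A\chi=(1+\chi/2)(r-r')^2+rr'(1-z)(2+\chi-\zeta)\ge0.
\]
Together with the reflection, this yields $|\A\chi|\le1-\chi^2\le2(1-|\chi|)$. Next,
\[
 4\Gamma(\chi)=(1+z)(r\chi_\alpha+r'\chi_\beta)^2+(1-z)(r\chi_\alpha-r'\chi_\beta)^2.
\]
The first term is at most $8(1-\chi)^2$, because $r\chi_\alpha+r'\chi_\beta=-(\cos\alpha+\cos\beta)(1-\chi)$. So is the second, because $\chi_\alpha^2,\chi_\beta^2\le1-\chi^2\le2(1-\chi)$ and
\[
 (1-z)(r+r')^2\le2\|ru_i-r'u_j\|^2\le2\|V_i-V_j\|^2=4(1-\chi).
\]
By the reflection, $\Gamma(\chi)\le4(1-|\chi|)^2$.

Now let $h=\chi_1\cdots\chi_k$ be a product of off-diagonal entries, and put $a_t=|\chi_t|$. The product rule and the Cauchy--Schwarz inequality for $K$ give
\[
 |\A h|\le2\sum_t(1-a_t)\prod_{v\ne t}a_v+8\sum_{t<t'}(1-a_t)(1-a_{t'})\prod_{v\ne t,t'}a_v\le8\Big(1-\prod_ta_t\Big).
\]
The last inequality follows by expanding $\prod_t(a_t+(1-a_t))=1$. \qed

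\end{document}
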